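\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sym}{\mathcal{S}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}

\title{Approximate PSD factorizations by guessing a few columns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Basu, Dinitz and Li proved that a matrix of fixed PSD rank can be approximately factored in time polynomial in its dimensions. We give a short, self-contained proof. The algorithm guesses the factors of a few columns from a grid, fits each row to them, and then fits each column to the rows. The analysis needs one change of basis, rounding, and Cramer's rule, and uses no quantifier elimination or polyhedral theory. The running time is also polynomial in the reciprocal of the error.
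\end{abstract}

\section{Introduction}

Many problems in optimization and data analysis ask for a matrix to be written as a product of factors that obey some constraint. Let $\Sym^r_+$ be the cone of real symmetric positive semidefinite (PSD) $r\times r$ matrices, viewed as vectors with $d=r^2$ coordinates. We are concerned with the following problem.
\begin{quote}
For a nonnegative $M\in\R^{n\times m}$, find $U\in\R^{n\times d}$ with rows in $\Sym^r_+$ and $V\in\R^{d\times m}$ with columns in $\Sym^r_+$ whose product is $M$.
\end{quote}
A solution is a \emph{PSD factorization} of size $r$, and the least possible size is the \emph{PSD rank} of $M$. For the slack matrix of a polytope, this rank measures the size of the smallest semidefinite formulation of the polytope. The survey~\cite{survey} covers this and other applications.

For factors with nonnegative entries, Arora, Ge, Kannan and Moitra~\cite{AGKM} gave an algorithm that runs in polynomial time when the inner dimension is fixed. Basu, Dinitz and Li~\cite{BDL} obtained an approximate counterpart for PSD factorizations. They approximate $\Sym^r_+$ by a polyhedral cone, which they truncate using the rescaling theorem of Bri\"et, Dadush and Pokutta~\cite{BDP}. They then factor $M$ exactly over the resulting polyhedron, by enumerating polyhedral partitions and solving polynomial systems, and project the factors back to $\Sym^r_+$. Later Shitov~\cite{Shitov} showed that, for fixed $r$, one can decide exactly in polynomial time whether the PSD rank is at most $r$. This too rests on algorithms for the first-order theory of the reals (see the account in~\cite{KMO}).

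We give an elementary proof of the main result of~\cite{BDL}, in the following slightly stronger form. Throughout, $\|M\|_\infty=\max_{i,j}|M_{ij}|$.

\begin{theorem}\label{thm:main}
There is a deterministic algorithm that takes $r\in\N$, $0<\epsilon\le1$ and a nonnegative $n\times m$ matrix $M$ of PSD rank at most $r$, and returns $U$ with rows in $\Sym^r_+$ and $V$ with columns in $\Sym^r_+$ satisfying
\[
\|M-UV\|_\infty\le\epsilon\|M\|_\infty .
\]
It performs $(2rnm/\epsilon)^{O(r^4)}$ operations. For fixed $r$, this is polynomial in $n$, $m$ and $1/\epsilon$.
\end{theorem}

For $\epsilon>1$ the zero factors suffice, so this contains~\cite[Theorem~1]{BDL}. In the bound proved there, the exponent of $n$ and $m$ grows as $\epsilon\to0$, whereas here it depends only on $r$. We do not recover the exact algorithms of~\cite{BDL,Shitov} mentioned above, and we do not use them.

\subsection{Technical overview.}

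The proof has two parts. First, if the factors must come from a given finite set $G\subseteq\R^d$, it is enough to guess the factors of $d$ columns (Theorem~\ref{thm:finite}). For the right $d$ columns, every column factor is a combination of theirs with coefficients in $[-1,1]$, so a row factor that fits these columns fits all columns. Second, a grid of PSD matrices can serve as $G$ (Lemma~\ref{lem:grid}). The first part takes time polynomial in $|G|$, so the grid may grow polynomially with $n$. A crude bound on the factors therefore replaces the rescaling theorem of~\cite{BDP}.

The ingredients are known, although we prove everything we use. The closest argument is that of Rothvo\ss~\cite{Rothvoss}, carried over to the PSD cone in~\cite{BDP}. To count extended formulations, he bounds the factors, selects a subsystem of maximum volume and rounds it. Our algorithm can be seen as a search through short descriptions of this kind. For low-rank approximation without constraints, Chierichetti et al.~\cite{CGKLPW} try all small sets of columns and analyze the result by Cramer's rule. Guessing a small discretized sketch of a solution and then solving for the factors appears in~\cite{SWZ,Ban}. Fitting rows and columns in turn is a standard heuristic for PSD factorization~\cite{VGG}. Our change of basis is a variant of~\cite[Lemma~2.13]{survey}.

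\subsection{Model of computation.}

An operation is an arithmetic operation or a comparison of real numbers. On rational input the same algorithm runs unchanged on a Turing machine, as we check in Section~\ref{sec:turing}.

\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$ and use $\ip{\cdot}{\cdot}$ for the standard inner product, so that $\ip{A}{B}=\tr(AB)$ for symmetric matrices. The notation $A\preceq B$ means that $B-A$ is PSD, and $A^{1/2}$ is the PSD square root of a PSD matrix $A$.

We need one classical fact. It goes back to Auerbach, and the family it provides is also called a barycentric spanner~\cite{AK}.

\begin{prop}\label{prop:cramer}
For any $b_1,\dots,b_m\in\R^d$ there are indices $j_1,\dots,j_d\in[m]$, not necessarily distinct, such that every $b_j$ is a linear combination of $b_{j_1},\dots,b_{j_d}$ with coefficients in $[-1,1]$.
\end{prop}

\begin{proof}
Identify the span of the vectors with $\R^t$, where $t\le d$. The case $t=0$ is trivial. Otherwise choose $j_1,\dots,j_t$ to maximize $|\det(b_{j_1},\dots,b_{j_t})|$. The chosen vectors form a basis. By Cramer's rule, each coefficient of $b_j$ in this basis is another such determinant divided by the maximal one, so it lies in $[-1,1]$. Choose $j_{t+1},\dots,j_d$ arbitrarily and give them coefficient $0$.
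\end{proof}

\section{Factorizations from a finite set}

The algorithmic part of the proof applies to any finite set of vectors.

\begin{theorem}\label{thm:finite}
Let $M\in\R^{n\times m}$ and let $G\subseteq\R^d$ be finite. Suppose that some $a_1,\dots,a_n,b_1,\dots,b_m\in G$ satisfy
\begin{equation}\label{eq:promise}
|M_{ij}-\ip{a_i}{b_j}|\le\delta\qquad\text{for all }i,j.
\end{equation}
Given only $M$ and $G$, one can compute $u_1,\dots,u_n,v_1,\dots,v_m\in G$ with
\[
|M_{ij}-\ip{u_i}{v_j}|\le(2d+1)\delta\qquad\text{for all }i,j
\]
in $O\big(d^2n(m|G|)^{d+1}\big)$ operations.
\end{theorem}

\begin{proof}
For every guess of indices $j_1,\dots,j_d\in[m]$ and vectors $c_1,\dots,c_d\in G$, do the following by scanning $G$.
\begin{enumerate}
\item[(a)] For each $i\in[n]$, choose $u_i\in G$ to minimize $\max_{k\in[d]}|M_{ij_k}-\ip{u_i}{c_k}|$.
\item[(b)] For each $j\in[m]$, choose $v_j\in G$ to minimize $\max_{i\in[n]}|M_{ij}-\ip{u_i}{v_j}|$.
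\end{enumerate}
Return the outcome with the smallest error $\max_{i,j}|M_{ij}-\ip{u_i}{v_j}|$. There are $(m|G|)^d$ guesses, and each costs $O(d^2nm|G|)$ operations.

It suffices to exhibit one good guess. Take the indices given by Proposition~\ref{prop:cramer} for $b_1,\dots,b_m$, and take $c_k=b_{j_k}$. Since $a_i$ is a candidate in (a), we have $|M_{ij_k}-\ip{u_i}{b_{j_k}}|\le\delta$. Together with~\eqref{eq:promise}, this gives
\[
|\ip{u_i-a_i}{b_{j_k}}|\le2\delta\qquad\text{for all }i,k.
\]
Every $b_j$ is a combination of the $d$ vectors $b_{j_k}$ with coefficients in $[-1,1]$, so $|\ip{u_i-a_i}{b_j}|\le2d\delta$. Using~\eqref{eq:promise} again,
\[
|M_{ij}-\ip{u_i}{b_j}|\le(2d+1)\delta\qquad\text{for all }i,j.
\]
Since $b_j$ is a candidate in (b), the same bound holds with $v_j$ in place of $b_j$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

For a positive integer $q$, define the grid
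\[
G_q=\Big\{XX^T:\ X\in\R^{r\times r}\text{ has all entries in }\tfrac1q\Z\cap[-2n,2n]\Big\}\subseteq\Sym^r_+ .
\]

\begin{lemma}\label{lem:grid}
If $N\in[0,2]^{n\times m}$ has PSD rank at most $r$, then there are $a_1,\dots,a_n,b_1,\dots,b_m\in G_q$ with $|N_{ij}-\ip{a_i}{b_j}|\le16r^4n^3/q$ for all $i,j$.
\end{lemma}

\begin{proof}
Write $N_{ij}=\tr(A_iB_j)$ with $A_i,B_j\in\Sym^r_+$, padding smaller factors with zeros. Choose $\eta>0$ with $\eta\tr B_j\le1$ for all $j$. The matrix $S=\eta I+\sum_iA_i$ is positive definite, so we may set
\[
X_i=S^{-1/2}A_i^{1/2},\qquad Y_j=S^{1/2}B_j^{1/2}.
\]
Then $\ip{X_iX_i^T}{Y_jY_j^T}=\tr(S^{-1/2}A_iB_jS^{1/2})=N_{ij}$. From $A_i\preceq S$ we get $X_iX_i^T\preceq I$, so each row of $X_i$ has length at most $1$. The squares of the entries of $Y_j$ sum to
\[
\tr(Y_jY_j^T)=\tr(SB_j)=\eta\tr B_j+\sum_iN_{ij}\le1+2n\le(2n)^2 .
\]
Thus all entries of $X_i$ and $Y_j$ lie in $[-2n,2n]$.

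Round each entry to a nearest multiple of $1/q$, obtaining $\tilde X_i$ and $\tilde Y_j$. Each entry stays in $[-2n,2n]$ and moves by at most $1/(2q)$. The expression
\[
\ip{XX^T}{YY^T}=\sum_{s,t,k,\ell\in[r]}X_{sk}X_{tk}Y_{s\ell}Y_{t\ell}
\]
is a sum of $r^4$ products of four entries. Rounding the four factors one at a time changes each product by at most $4(2n)^3/(2q)=16n^3/q$. Hence $a_i=\tilde X_i\tilde X_i^T$ and $b_j=\tilde Y_j\tilde Y_j^T$ are as required.
\end{proof}

We can now state the algorithm of Theorem~\ref{thm:main}. Let $d=r^2$ and $\Delta=\|M\|_\infty$. If $\Delta=0$, return zero factors. Otherwise proceed as follows.
\begin{enumerate}
\item Set $q=\lceil16(2d+1)r^4n^3/\epsilon\rceil$ and list $G_q$.
\item Run the algorithm of Theorem~\ref{thm:finite} on $M/\Delta$ and $G_q$. Return the matrix $U$ with rows $\Delta u_i$ and the matrix $V$ with columns $v_j$.
\end{enumerate}

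These rows and columns lie in $\Sym^r_+$. By Lemma~\ref{lem:grid}, the matrix $M/\Delta$ satisfies~\eqref{eq:promise} with $\delta=\epsilon/(2d+1)$. Theorem~\ref{thm:finite} therefore gives
\[
\|M-UV\|_\infty\le(2d+1)\delta\Delta=\epsilon\|M\|_\infty .
\]
Step~1 runs through $(4nq+1)^d=(2rn/\epsilon)^{O(r^2)}$ matrices $X$, and this number also bounds $|G_q|$. The two steps together thus take $(2rnm/\epsilon)^{O(r^4)}$ operations. This proves Theorem~\ref{thm:main}.\qed

\subsection{Computing on a Turing Machine}\label{sec:turing}

Let $M$ and $\epsilon$ be rational. Square roots occur only in the proof of Lemma~\ref{lem:grid}, and the algorithm never computes one. The entries of a matrix in $G_q$ are multiples of $1/q^2$ of absolute value at most $4rn^2$. Every error value that the algorithm compares has the form $|M_{ij}/\Delta-\ip{g}{g'}|$ with $g,g'\in G_q$, and so is computed exactly in time polynomial in $r$ and the input length. The running time on a Turing machine is therefore at most $(2rnm/\epsilon)^{O(r^4)}$ times a polynomial in the input length. The factors returned are rational and exactly PSD.

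\section{Open Questions}

Two of the questions at the end of~\cite{BDL} are answered by the same algorithm.

The first concerns the operator norms $\|\cdot\|_{1,2}$ and $\|\cdot\|_{\infty,2}$, from $\ell_1$ and from $\ell_\infty$ to $\ell_2$. Every $n\times m$ matrix $E$ satisfies
\[
\|E\|_\infty\le\|E\|_{1,2}\le\|E\|_{\infty,2}\le nm\|E\|_\infty .
\]
Running the algorithm with accuracy $\epsilon/(nm)$ thus proves Theorem~\ref{thm:main} for both norms.

The second concerns an input $M$ that is only known to satisfy $\|M-\overline M\|_\infty\le\epsilon\|M\|_\infty$ for some $\overline M$ of PSD rank at most $r$, where $\epsilon\le1$. The entries of $\overline M/\Delta$ lie in $[0,2]$, so Lemma~\ref{lem:grid} applies to it, and $M/\Delta$ satisfies~\eqref{eq:promise} with $\delta=\epsilon+\epsilon/(2d+1)$. The output then has error at most $(2r^2+2)\epsilon\|M\|_\infty$, which is $O(\epsilon)\|M\|_\infty$ for fixed $r$.

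A search through a grid does not produce exact factorizations, and its cost grows as a power of $1/\epsilon$. This suggests the following question.
\begin{quote}
For fixed $r$, is there a comparably elementary algorithm, avoiding quantifier elimination, that achieves the guarantee of Theorem~\ref{thm:main} in time polynomial in $n$, $m$ and $\log(1/\epsilon)$?
\end{quote}

\end{document}
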